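# Realizing Nash functions by the best approximation operator in vector-valued Chebyshev approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $B$ be the best approximation operator from a Haar subspace $G$ of $C(X,\mathbb R^k)$, with $X$ finite. Bartelt and Swetits proved that $B$ is pointwise Lipschitz continuous, and Gateaux differentiable on a dense set. We determine how much more can be said about its values along a line. For each fixed $k\ge2$, a curve $\gamma:[0,1]\to\mathbb R^k$ has the form $\gamma(t)=B(f+t\varphi)(x_0)$, for some $X,G,f,\varphi,x_0$, if and only if it is continuous and consists of finitely many algebraic functions of $t$, each analytic on a closed subinterval. The main part is a construction that allows any number of parameters and realizes every map on a cube built from Nash functions and maxima. The set $X$ and the real-linear Haar subspace $G$ depend on the map.

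*Keywords:* Vector-valued Chebyshev approximation; Haar subspace; Nash function; Riesz product

## 1. Introduction

Throughout, $X$ is a finite set, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. We give the space $C(X,\mathbb R^k)$ of all maps $X\to\mathbb R^k$ the norm

$$\|f\|=\max_{x\in X}|f(x)|. \tag{1}$$

Subspaces are real-linear. If $G$ is a Haar subspace (Definition 2), then by a theorem of Zukhovitskii and Stechkin [14] each $f$ has exactly one $Bf\in G$ with

$$\|f-Bf\|=\min_{g\in G}\|f-g\|. \tag{2}$$

Approximation from a complex Haar space is included in the case $k=2$.

For real-valued functions, the one-sided derivatives of $B$ were studied by Kroó [13] and Kolushov [11]. Kovtunets [12] considered differentiability in the complex case. For vector-valued functions, Bartelt and Li [1] obtained a Hölder condition of order $\frac12$. Bartelt and Swetits [2] proved that $B$ is Lipschitz continuous and Gateaux differentiable at $f$ whenever the extreme points of $f-Bf$ form a reference, and that such $f$ are dense. In [3] they established the Lipschitz condition at every $f$. Problem (2) is also a parametric program. For such programs, directional derivatives of solutions are treated in [5,8], and expansions in fractional powers in [6].

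The proof of differentiability in [2] applies the implicit function theorem to a special system of polynomial equations. One may therefore hope for much more than a first derivative. For $k=1$ the operator is piecewise linear. For $k=2$ each constraint is merely a disc, and the Haar condition keeps the constraints in general position. This raises the following question.

**Question 1.** *For a fixed $k$, which curves have the form*

$$\gamma(t)=B(f+t\varphi)(x_0),\qquad 0\le t\le1, \tag{3}$$

*with $X$ finite, $x_0\in X$, and $G$ a Haar subspace of $C(X,\mathbb R^k)$?*

Our main result, Theorem 13, is a construction. For every $k\ge2$, any map on a cube that is built from Nash (that is, analytic algebraic) functions and maxima is reproduced exactly by the values of $B$, at prescribed points, on an affine family of data. Corollary 14 shows that, near a generic parameter value, this can be done at functions satisfying the hypothesis of [2]. Theorem 15 is a short converse for lines. Together, Theorems 13 and 15 answer Question 1 for $k\ge2$: the curves (3) are precisely the piecewise Nash curves (Corollary 16). Thus no further restriction on these curves holds for all Haar subspaces.

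The statement is in the spirit of Kempe's universality theorem for linkages [9]. The difficulty here is the Haar condition. A linkage is assembled from parts that each involve few variables, whereas a Haar subspace forbids such sparsity. We construct the error functions from Riesz products with imaginary coefficients (cf. [15, Chapter V, §7]), which all have the same modulus. We then obtain the Haar condition by splitting points into copies whose weights vary with the parameter.

The sets $X$ and $G$ depend on the map to be realized. When $k=2$, our $G$ need not be complex-linear, and we do not decide whether it can be chosen so. The converse is proved for one parameter only.

## 2. Definitions and preliminaries

Write $E(f)=\{x\in X:|f(x)|=\|f\|\}$. Orthogonality in $C(X,\mathbb R^k)$ refers to $[f,g]=\sum_x\langle f(x),g(x)\rangle$. Standard basis vectors are denoted by $e_j$.

**Definition 2** ([14]). Let $G\subset C(X,\mathbb R^k)$ have dimension $n\ge1$, and define the integer $m$ by $mk<n\le(m+1)k$. Then $G$ is a *Haar subspace* if no nonzero element has more than $m$ zeros, and arbitrary values at any $m$ points can be interpolated from $G$.

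The following characterization holds for every subspace $G$.

**Theorem 3** (Deutsch [7]; see [2, Theorem 8]). *Let $f\notin G$. An element $g\in G$ is a best approximation to $f$ if and only if there are weights $\lambda_x\ge0$, with sum $1$ and vanishing off $E(f-g)$, such that*

$$\sum_x\lambda_x\langle f(x)-g(x),h(x)\rangle=0,\qquad h\in G. \tag{4}$$

Expanding the square shows that such weights satisfy

$$\|f-g-h\|^2\ge\|f-g\|^2+\sum_x\lambda_x|h(x)|^2,\qquad h\in G. \tag{5}$$

A *reference* for $f-g$ is a minimal set among the supports of these weights [2, Proposition 13].

**Definition 4.** A *Nash function* on a connected open semialgebraic set $\Omega\subset\mathbb R^a$ is a real analytic function $\Phi$ such that $P(w,\Phi(w))\equiv0$ for some nonzero polynomial $P$.

A function on $[0,1]$ is *piecewise Nash* if there is a partition $0=t_0<\dots<t_J=1$ such that, on each closed interval $[t_{j-1},t_j]$, it agrees with a Nash function defined on a larger open interval. In particular it is continuous.

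The *Nash composites* on $T=[0,1]^d$ are the functions obtained from the coordinates $t_1,\dots,t_d$ by finitely many steps of two kinds:

(i) pass from $w$ to $w^+=\max(w,0)$;

(ii) pass from $w=(w_1,\dots,w_a)$ to $\Phi(w)$, where $\Phi$ is Nash on a set $\Omega\supset w(T)$.

These terms apply to vector-valued maps coordinate by coordinate.

**Remark 5.** A piecewise Nash function $\gamma$ is a Nash composite. Indeed,

$$\tau_j(t)=t_{j-1}+(t-t_{j-1})^+-(t-t_j)^+$$

takes its values in $[t_{j-1},t_j]$, and $\gamma(t)=\sum_{j=1}^J\gamma(\tau_j(t))-\sum_{j=1}^{J-1}\gamma(t_j)$.

We need the Artin–Mazur theorem in the following form.

**Theorem 6.** *Let $\Phi$ be Nash on $\Omega\subset\mathbb R^a$. There are a continuous map $\chi:\Omega\to\mathbb R^{a'}$ and a polynomial map $F(w,v)$ such that $\Phi$ is a polynomial in the coordinates of $\chi$ and, for every $w\in\Omega$, $F(w,\chi(w))=0$ and $\partial_vF(w,\chi(w))$ is injective.*

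To obtain this form, apply [4, Theorem 8.4.4] to the map $w\mapsto(w,\Phi(w))$. It provides a nonsingular real algebraic set $Z$ of dimension $a$, a Nash diffeomorphism $\chi$ of $\Omega$ onto an open subset of $Z$, and polynomial maps $P_1,P_2$ with $P_1\circ\chi=\mathrm{id}$ and $P_2\circ\chi=\Phi$. Let $F$ consist of generators of the ideal of $Z$, together with $P_1(v)-w$. A vector in the kernel of $\partial_vF$ is tangent to $Z$ and is annihilated by $dP_1$, so it is zero.

The next two results produce Haar subspaces.

**Lemma 7.** *Let $G_0,W_0$ be orthogonal subspaces of $C(X,\mathbb R^k)$, and let $c$ be an integer with $1\le c<\operatorname{card}X$. Suppose that every nonzero element of $W_0$ has fewer than $c$ zeros, and every nonzero element of $G_0$ is nonzero at more than $c$ points. Then there is a subspace $G$ with $G_0\subset G\subset W_0^\perp$ whose restriction to any $\operatorname{card}X-c$ points is an isomorphism. In particular, $G$ is Haar.*

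**Proof.** For $I\subset X$ of cardinality $c$, let $C_I$ be the space of functions supported in $I$. The hypotheses give $G_0\cap C_I=0$ and $W_0\cap C_I^\perp=0$. By the second relation, $W_0^\perp+C_I$ is the whole space, so $C_I\cap W_0^\perp$ has dimension $kc-\dim W_0$. By the first, this intersection embeds in $W_0^\perp/G_0$.

Finitely many real subspaces of equal dimension have a common complement. Choose one for these images, and let $G$ be its preimage in $W_0^\perp$. Then $\dim G=k(\operatorname{card}X-c)$, and $G\cap C_I=0$ for every $I$. □

**Proposition 8.** *Let $Y$ be the disjoint union of finite sets $Y_0\ne\emptyset$ and $Y_1$. Let $\rho:T\to(0,\infty)$ and $r_y:T\to\mathbb R^k$ be continuous, and let $\lambda_y:T\to[0,\infty)$ be bounded, for $y\in Y$. Assume the following.*

(i) *For $y\in Y_0$, we have $|r_y|=\rho$ and $\inf_T\lambda_y>0$.*

(ii) *For $y\in Y_1$, we have $|r_y|\le\rho$, with equality wherever $\lambda_y>0$. The coordinates of $r_y$ lie in the linear span of the coordinates of the $r_{y'}$, $y'\in Y_0$.*

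(iii) *For every $t\in T$, the function*

$$s\longmapsto\sum_{y\in Y}\lambda_y(t)\langle r_y(t),r_y(s)\rangle \tag{6}$$

*is affine on $T$.*

*Then there are a finite set $X\supset Y_1$, a surjection $\pi:X\to Y$ fixing $Y_1$ pointwise, a Haar subspace $G$, and an affine family $f_t\in C(X,\mathbb R^k)$ such that*

$$(f_t-Bf_t)(x)=r_{\pi(x)}(t),\qquad x\in X,\ t\in T. \tag{7}$$

*Moreover, arbitrary values on $Y_1$ can be interpolated from $G$.*

**Proof.** The product of spaces of real functions on $T$ means the span of the products of their elements. Let $P_y$ be the span of the coordinates of $r_y$. Let $\Pi$ be the product of the $P_y$ over $Y_0$, and $\Pi_y$ the same product with $P_y$ omitted. With $a=\operatorname{card}Y_0$, put

$$V_0=\sum_{y\in Y_0}\lambda_y\rho^{2-2a}\Pi_y+\sum_{y\in Y_1}\lambda_y\rho^{-2a}P_y\Pi,$$

$$V=V_0\Pi,\qquad L_y=V_0\Pi_y\quad(y\in Y_0).$$

These are finite-dimensional spaces of bounded functions. Since $\rho^2\in P_yP_y$ for $y\in Y_0$, we have

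$$\lambda_y\in L_y\ \text{ and }\ L_yP_y=V\quad(y\in Y_0),\qquad \lambda_yP_y\subset V\quad(y\in Y_1). \tag{8}$$

Set $c=\operatorname{card}Y_1+\sum_{y\in Y_0}\dim L_y$. For $y\in Y_0$ choose positive functions $w_{y,0},\dots,w_{y,c}\in L_y$ with sum $\lambda_y$, any $\dim L_y$ of which form a basis of $L_y$. To see that this is possible, consider the affine space of all tuples with sum $\lambda_y$. Positivity holds near the tuple whose entries are all $\lambda_y/(c+1)$. Each basis condition excludes only the zeros of a nonzero polynomial on this space, because $\dim L_y\le c$.

Let $X=(Y_0\times\{0,\dots,c\})\cup Y_1$, with the natural map $\pi$. Define

$$r(t)(x)=r_{\pi(x)}(t),\qquad f_t=r(0)+\sum_{j=1}^dt_j\bigl(r(e_j)-r(0)\bigr),$$

$$\sigma_t(y,l)=w_{y,l}(t)r_y(t)\quad(y\in Y_0),\qquad \sigma_t(y)=\lambda_y(t)r_y(t)\quad(y\in Y_1).$$

Let $G_0$ be the span of the functions $f_s-r(s)$, and $W_0$ the span of the $\sigma_t$. The function $s\mapsto[\sigma_t,r(s)]$ is (6). Being affine, it equals $[\sigma_t,f_s]$. Hence $G_0\perp W_0$.

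Consider a finite sum $\sigma=\sum_ta_t\sigma_t$ and the functional $\nu(v)=\sum_ta_tv(t)$. If $\sigma$ vanishes at $\dim L_y$ points of $\pi^{-1}(y)$ for some $y\in Y_0$, then $\nu$ annihilates $L_yP_y=V$. By (8), $\sigma$ then vanishes everywhere. So a nonzero element of $W_0$ has fewer than $c$ zeros.

An element of $G_0$ is a linear combination of the $r(s)$, so it is constant on the fibres of $\pi$. If it vanishes over $Y_0$, it vanishes on $Y_1$ by (ii). Thus a nonzero element of $G_0$ is nonzero at $c+1$ or more points.

Take $G$ from Lemma 7. We have $f_t-r(t)\in G$, $\|r(t)\|=\rho(t)$ and $\sigma_t\perp G$. In particular $f_t\notin G$, and Theorem 3 gives (7). The last assertion follows from $\operatorname{card}X-c>\operatorname{card}Y_1$. □

We now introduce the functions that will be indexed by $Y_0$. Fix integers $D\ge1$ and $L\ge\max(D,2)$. For $z\in[-\frac12,\frac12]^D$ put $w_j=z_j/(1+z_j)$ and $\beta=(L-1)^{-1/2}$. Let $\mu_1,\dots,\mu_N$ be the following list of functions, with repetitions:

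(a) for each $j$, two copies of $z_j$;

(b) for each $j$, one copy of $\beta w_j$ and $L-2$ copies of $\beta z_j$;

(c) for each $j<l$, one copy of $z_jz_l$.

For $S\subset\{1,\dots,N\}$ write $\mu_S=\prod_{a\in S}\mu_a$. Let $U$ be the real span of the $\mu_S$, with the supremum norm. It contains all polynomials of degree at most $L$ in each variable. Let $U^e$ be the span of the $\mu_S$ with $|S|$ even.

For $\xi\in\{-1,1\}^N$, put $\xi_S=\prod_{a\in S}\xi_a$ and

$$p_\xi=\prod_{a=1}^N(1+i\xi_a\mu_a)=\sum_Si^{|S|}\xi_S\mu_S. \tag{9}$$

Since $2^{-N}\sum_\xi\xi_Sp_\xi=i^{|S|}\mu_S$, the real and imaginary parts of the $p_\xi$ span $U$. All the $p_\xi$ have the same modulus $\Theta=\prod_a(1+\mu_a^2)^{1/2}\ge1$. Its logarithmic gradient $b=\nabla\log\Theta$ satisfies

$$b_j(z)=z_j\bigl(3+O(|z|)\bigr). \tag{10}$$

Given a base point $z^*$ near $0$, define, for $\psi\in U$ and $p\in U+iU$,

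$$\Lambda\psi=\nabla\psi(z^*)-\psi(z^*)b(z^*),\qquad K(p)=\operatorname{Re}\bigl(\overline{p(z^*)}\,p\bigr)\in U.$$

If $p(z^*)\ne0$, differentiation gives

$$\Lambda K(p)=|p(z^*)|^2\,\nabla\log\bigl(|p|/\Theta\bigr)(z^*). \tag{11}$$

**Lemma 9.** $U=U^e\oplus\operatorname{span}\{z_1,\dots,z_D\}$.

**Proof.** The sum is direct because elements of $U^e$ have zero gradient at $0$.

Call the entries of (a) and (b) that involve $z_j$ the $j$th group. Put $\mathcal J_j=\operatorname{span}\{z_j^aw_j:1\le a\le L\}$. We have

$$z_j^aw_j=z_j^a-z_j^{a-1}w_j,\qquad1\le a\le L. \tag{12}$$

Up to constants, the left side is a product of $a+1$ entries of the group, while each term on the right is a product of $a$ entries. So every element of $\mathcal J_j$ is a combination of even products from the group, and also a combination of odd products. By (12), moreover, $z_j^a\in\mathcal J_j$ for $2\le a\le L$, and $w_j-z_j\in\mathcal J_j$.

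It follows that each $\mu_S$ is a combination of terms $\mu_{S'}v_1\cdots v_D$, where $S'$ uses only entries of (c), and each $v_j$ is $1$, $z_j$ or an element of $\mathcal J_j$. If some $v_j$ lies in $\mathcal J_j$, the free choice of parity puts the term in $U^e$.

Otherwise the term is a monomial with all exponents at most $D\le L$. If some exponent is at least $2$, the preceding case applies with $S'=\emptyset$. A squarefree monomial of even degree lies in $U^e$ by (a). One of odd degree at least $3$ lies in $U^e$ after two of its factors are replaced by an entry of (c). Only the $z_j$ remain. □

For a quadratic form $q=\sum_{j\le l}q_{jl}z_jz_l$, write $|q|_1=\sum|q_{jl}|$. It will be essential that the bound $\frac12$ in the next lemma is independent of $D$ and $L$.

**Lemma 10.** *There is $\eta=\eta(D,L)>0$ with the following property. Suppose that $|z^*|<\eta$, that $\psi\in U$ satisfies $\Lambda\psi=0$, and that $\|\psi-1-q\|<\eta$ for a quadratic form $q$ with $|q|_1\le\frac12$. Then*

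$$\psi=2^{-N}\sum_\xi c_\xi K(p_\xi)\qquad\text{with }\ \tfrac14\le c_\xi\le2. \tag{13}$$

**Proof.** Let $\mathcal A_{z^*}c$ denote the right side of (13), for arbitrary real $c=(c_\xi)$. By (11), $\Lambda\mathcal A_{z^*}=0$. By (9), $\mathcal A_0$ has range $U^e$.

Let $P:U\to U^e$ be the projection given by Lemma 9. As $z^*\to0$, the maps $P\mathcal A_{z^*}$ converge to $\mathcal A_0$. For small $z^*$ they are therefore onto $U^e$, with uniformly bounded right inverses.

Let $\xi_j'$ and $\xi_j''$ be the signs attached to the two copies of $z_j$ in (a). The numbers

$$c^0_\xi=1-\sum_{j\le l}q_{jl}\xi_j'\xi_l''$$

lie in $[\frac12,\frac32]$, and $\mathcal A_0c^0=1+q$. Hence $\|\psi-\mathcal A_{z^*}c^0\|=O(\eta)$. For small $\eta$ there is thus a vector $c$ with $\max_\xi|c_\xi-c_\xi^0|\le\frac14$ and $P(\psi-\mathcal A_{z^*}c)=0$.

The difference $\psi-\mathcal A_{z^*}c$ is now a linear function $\langle v,z\rangle$ annihilated by $\Lambda$. This means that $v=\langle v,z^*\rangle b(z^*)$, which forces $v=0$ when $\eta$ is small. □

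Our last preparation puts Nash composites in a normal form. For fixed $t\in T$ and variable $s\in T$, write $\Delta u=u(s)-u(t)$.

**Lemma 11.** *Given finitely many Nash composites on $T$, there are continuous functions $u_1,\dots,u_D$ on $T$, divided into blocks $0,\dots,H$, and an integer $M\ge1$, with the following properties. Each given function is a polynomial in $u=(u_1,\dots,u_D)$. Block $0$ consists of the coordinates $t_1,\dots,t_d$. Every other block is of one of two kinds.*

(i) *A corner block consists of two functions with $\min(u_j,u_{j'})\equiv1$. For all $t,s\in T$, and for either ordering of $j,j'$,*

$$\Delta u_j-\Delta u_{j'}=R_j(\Delta u). \tag{14}$$

(ii) *In a smooth block, each member satisfies, for all $t,s\in T$,*

$$\Delta u_j=q_j(\Delta u)+R_j(\Delta u). \tag{15}$$

*The coefficients of the polynomials $q_j,R_j$ are bounded functions of $t$, independent of $s$. Each $q_j$ is a quadratic form in the variables of the block of $j$. Each monomial of $R_j$ has degree between $1$ and $M$ in the variables of earlier blocks, has degree at most $1$ in those of the block of $j$, and contains no other variables. Finally,*

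$$\sum_{j\text{ in a smooth block}}|u_j(t)|\,|q_j|_1\le\tfrac16,\qquad t\in T. \tag{16}$$

**Proof.** Suppose the given functions are produced in $H$ steps. We add one block for each step, so that every function produced so far is a polynomial in the $u_j$ introduced so far.

For a step $w\mapsto w^+$, take the block $(1+w^+,\,1+(-w)^+)$. The difference of its members is $w$, a polynomial in earlier blocks. Taylor's formula at $u(t)$ gives (14).

For a step $w\mapsto\Phi(w)$, take $\chi$ and $F$ from Theorem 6 and put $v=\chi(w)$. Let $0<\theta\le1$. By the Weierstrass theorem, there is a polynomial map $P$ such that $\zeta=v-P(w)$ satisfies $|\zeta|\le\theta$ on $T$. Let $e$ be the degree of $F$. Then

$$0=F(w,v)=\sum_{|\alpha|\le e}C_\alpha\zeta^\alpha,\qquad C_\alpha=\frac1{\alpha!}\partial_v^\alpha F(w,P(w)).$$

The vectors $C_\alpha$ are polynomials in earlier blocks, and their values on $T$ are bounded independently of $\theta$. Take the functions $\zeta^\alpha$, $1\le|\alpha|\le e$, as the new block. Then $\Phi(w)$ is a polynomial in the functions now available.

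The rule $\Delta(gh)=g(t)\Delta h+h(t)\Delta g+\Delta g\,\Delta h$ and induction on $|\alpha|$ give

$$\Delta(\zeta^\alpha)=\sum_{j:\,\alpha_j>0}\alpha_j\zeta(t)^{\alpha-e_j}\Delta\zeta_j+Q_\alpha. \tag{17}$$

Here $Q_\alpha$ is a quadratic form in the increments of the new block, with coefficients bounded independently of $t$ and $\theta$. Subtracting the equations $F=0$ at $s$ and $t$, and using (17), we get

$$0=\partial_vF(w(t),v(t))\,\Delta\zeta+\sum_\alpha C_\alpha(t)Q_\alpha+\sum_\alpha\Delta C_\alpha\bigl(\zeta(t)^\alpha+\Delta(\zeta^\alpha)\bigr).$$

By compactness, the matrices $\partial_vF(w(t),v(t))$ have uniformly bounded left inverses, and these do not depend on $\theta$. Solve for $\Delta\zeta$ and substitute in the linear term of (17). Each $\Delta C_\alpha$ is a polynomial without constant term in the increments of earlier blocks. We therefore obtain (15), with $R_j$ of the required form and $|q_j|_1$ bounded independently of $t$ and $\theta$.

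The size of the block is independent of $\theta$, and its members are bounded by $\theta$. Fix $\theta$ so small that the block contributes at most $1/(6H)$ to (16). After the last step, choose $M$ to bound the degrees of all the $R_j$. □

## 3. Main results

**Remark 12.** The assumption $k\ge2$ below is necessary. Let $k=1$, and fix the support of the weights and the signs of $f-g$ on it. Then (4) no longer depends on $f$, and the remaining conditions of Theorem 3 are linear equations and inequalities in $f$, $g$ and the error. Thus $B$ is piecewise linear.

**Theorem 13.** *Let $k\ge2$ and $d\ge1$, let $X_0$ be a finite set, and let $\gamma:[0,1]^d\to C(X_0,\mathbb R^k)$ be a Nash composite. There are a finite set $X\supset X_0$, a Haar subspace $G$ of $C(X,\mathbb R^k)$, and functions $f,\varphi_1,\dots,\varphi_d\in C(X,\mathbb R^k)$ such that $f_t=f+\sum_jt_j\varphi_j$ satisfies $f_t\notin G$ and*

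$$(Bf_t)|_{X_0}=\gamma(t)\qquad\text{for all }t\in[0,1]^d. \tag{18}$$

**Proof.** We first define the error functions, then find weights that make (6) affine, and finally apply Proposition 8.

Apply Lemma 11 to the coordinates of $\gamma$. Choose $L\ge\max(D,M,2)$ to bound also the degrees of the polynomials expressing these coordinates in terms of $u$. This fixes $U$, the $p_\xi$ and $\eta$.

For small $\varepsilon>0$ put $\varepsilon_0=\varepsilon$ and $\varepsilon_l=\varepsilon_{l-1}^{M+1}$. For $j$ in block $l$, set

$$a_j=\varepsilon_l,\qquad z_j(s)=a_ju_j(s).$$

All estimates below are uniform in $t\in T$ as $\varepsilon\to0$. In particular, $z(t)=O(\varepsilon)$.

*The error functions.* Identify $\mathbb C$ with a coordinate plane of $\mathbb R^k$. Put $Y_0=\{-1,1\}^N$ and

$$r_\xi(s)=p_\xi(z(s)),\qquad\rho(s)=\Theta(z(s)).$$

For each index $j$ in a corner block, define

$$\hat p_j(z)=p_{(1,\dots,1)}(z)\,\frac{(1+ia_j)(1+a_j-z_j)}{1+iz_j},\qquad r_j(s)=\hat p_j(z(s)).$$

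One factor $1+iz_j$ of (9) has been replaced by another affine function of $z_j$, so $\hat p_j\in U+iU$. For $a_j\le z_j\le\frac12$,

$$\frac{|\hat p_j(z)|}{\Theta(z)}=(1+a_j-z_j)\sqrt{\frac{1+a_j^2}{1+z_j^2}}\le1. \tag{19}$$

Since $u_j\ge1$, we get $|r_j|\le\rho$, with equality where $u_j=1$.

Choose $C>\max_T\|\gamma\|$, and put $r_x(s)=-\gamma(s)(x)/C$ for $x\in X_0$. Then $|r_x|<1\le\rho$.

Let $Y_1$ be the disjoint union of $X_0$ and the set of corner indices. Every coordinate of $r_y$, $y\in Y_1$, has the form $\psi(z(s))$ with $\psi\in U$. It therefore lies in the span of the coordinates of the $r_\xi$.

*The weights.* Fix $t\in T$ and take $z^*=z(t)$ as base point. In each corner block select one index $j'$ with $u_{j'}(t)=1$, and call it *pinned*. By (11) and (19),

$$\Lambda K(\hat p_{j'})=-\omega_{j'}e_{j'},\qquad\omega_{j'}=\rho(t)^2\Bigl(1+\frac{a_{j'}}{1+a_{j'}^2}\Bigr)\ge1.$$

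Let $\delta_j(z)=(z_j-z_j^*)/a_j$, so that $\delta_j(z(s))=\Delta u_j$. Define $A_j\in U$ by

$$A_j=\begin{cases}
a_j\delta_j,& j\text{ in block }0,\\
a_j\bigl(\delta_j-q_j(\delta)-R_j(\delta)\bigr),& j\text{ in a smooth block},\\
a_j\bigl(\delta_j-\delta_{j'}-R_j(\delta)\bigr),& j\text{ the partner of a pinned index }j',\\
-K(\hat p_j)/\omega_j,& j\text{ pinned}.
\end{cases}$$

In the first case $A_j(z(s))$ is affine in $s$. In the second and third cases it vanishes on $T$, by (15) and (14).

In the four cases, respectively, $\Lambda A_j$ equals

$$e_j,\qquad e_j+n_j,\qquad e_j-e_{j'}+n_j,\qquad e_j.$$

Here $n_j$ comes from the linear terms of $R_j$. If $j$ lies in block $l$, then $n_j$ is supported in earlier blocks, and $n_j=O(\varepsilon_l/\varepsilon_{l-1})=O(\varepsilon)$.

The system $\sum_j\kappa_j\Lambda A_j=b(z^*)$ is therefore triangular. By (10), its right side has coordinates $a_j(3u_j(t)+O(\varepsilon))$. Solve it from the last block to the first. Inductively, later blocks contribute $O(\varepsilon\varepsilon_l)$ to the equations of block $l$. Hence

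$$\begin{aligned}
\kappa_j&=a_j\bigl(3u_j(t)+O(\varepsilon)\bigr)&&\text{if $j$ is not pinned},\\
\kappa_{j'}&=a_{j'}\bigl(3+3u_j(t)+O(\varepsilon)\bigr)&&\text{if $j'$ is pinned, with partner $j$}.
\end{aligned} \tag{20}$$

In particular, $\kappa_{j'}>0$ for every pinned index when $\varepsilon$ is small.

Put $\psi=1+\sum_j\kappa_jA_j$. Since $\Lambda1=-b(z^*)$, we have $\Lambda\psi=0$.

We estimate $\psi$ in the norm of $U$. The functions $a_j\delta_j$ are $O(1)$, and so are the $A_j$ with $j$ pinned. For $j$ in block $l\ge1$, the degree restrictions in Lemma 11 give

$$a_j^2R_j(\delta)=O\bigl(\varepsilon_l\varepsilon_{l-1}^{-M}\bigr)=O(\varepsilon).$$

For $j$ in a smooth block we also have $a_j^2q_j(\delta)=q_j(z-z^*)=q_j(z)+O(\varepsilon)$. Together with (20), this yields

$$\psi=1-3\sum_{j\text{ in a smooth block}}u_j(t)\,q_j+O(\varepsilon).$$

By (16), the quadratic form here has $|\cdot|_1$-norm at most $\frac12$. So, for one sufficiently small $\varepsilon$, Lemma 10 applies at every $t\in T$ and provides coefficients $c_\xi(t)\in[\frac14,2]$.

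Set $\lambda_\xi(t)=2^{-N}c_\xi(t)$. Set $\lambda_j(t)=\kappa_j/\omega_j$ if $j$ is pinned at $t$, and $\lambda_y(t)=0$ for all other $y\in Y_1$. These weights are bounded and satisfy (i) and (ii) of Proposition 8. By (13),

$$\begin{aligned}
\sum_y\lambda_y(t)\langle r_y(t),r_y(s)\rangle
&=\psi(z(s))-\sum_{j\text{ pinned}}\kappa_jA_j(z(s))\\
&=1+\varepsilon\sum_{j\text{ in block }0}\kappa_j(s_j-t_j).
\end{aligned}$$

This is affine in $s$, so (iii) holds as well.

*The subspace.* Proposition 8 gives $X$, a Haar subspace $G$, and an affine family $f_t$ with $\|f_t-Bf_t\|=\rho(t)>0$ and

$$(Bf_t)(x)=f_t(x)+\gamma(t)(x)/C,\qquad x\in X_0.$$

Since $G$ interpolates arbitrary values on $X_0$, there is an affine family $g_t\in G$ that agrees with $f_t$ on $X_0$. Replacing $f_t$ by $C(f_t-g_t)$ gives (18). □

The same functions occur within the dense set on which differentiability was proved in [2, Theorem 16 and Corollary 17].

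**Corollary 14.** *In Theorem 13, let $t^0$ belong to a suitable dense open subset of $[0,1]^d$. Then $f$ can be changed, depending on $t^0$, so that for all $t$ near $t^0$ the identity (18) holds and $E(f_t-Bf_t)$ is a reference.*

**Proof.** Put $r(t)=f_t-Bf_t$, which is continuous and nonzero. For $I\subset X$, let $T_I$ be the set of $t$ for which $I$ is a reference for $r(t)$. These finitely many sets cover $T$, and they are semialgebraic by the Tarski–Seidenberg theorem. The union of their interiors is therefore dense.

Let $t^0$ be interior to $T_I$. Subtract $r(t^0)(x)$ from $f(x)$ at every $x\notin I$. The error of the old best approximation is then $r(t)$ on $I$ and $r(t)-r(t^0)$ off $I$. For $t$ near $t^0$ its extreme set is exactly $I$. By Theorem 3 the best approximation is unchanged, and $I$ is still a reference. □

For $d=1$, Theorem 13 has a converse. The existence of an expansion in fractional powers is standard (cf. [6]). We exclude the fractional terms by comparing conjugate branches, a device familiar from Rellich's theorem on Hermitian matrices [10, Chapter II].

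**Theorem 15.** *Let $X$ be finite, let $G$ be a Haar subspace of $C(X,\mathbb R^k)$, and let $f,\varphi\in C(X,\mathbb R^k)$. Then $t\mapsto B(f+t\varphi)$ is piecewise Nash on $[0,1]$.*

**Proof.** We first show that $B(f+t\varphi)$ is a convergent power series in $t$ for small $t\ge0$. If $f\in G$, it equals $f+tB\varphi$. So assume $f\notin G$.

For small $t>0$, let $g=B(f+t\varphi)$, $r=f+t\varphi-g$ and $e=\|r\|^2$. Let $\lambda$ be the weight vector of least Euclidean norm in Theorem 3. These are bounded semialgebraic functions of $t$. By Puiseux's theorem they are convergent power series in $\tau=t^{1/N}$ for some $N$, with real coefficients. Letting $t\to0$ gives $e(0)=\|f-Bf\|^2>0$ and, by uniqueness, $g(0)=Bf$.

Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^k$, and let $I=\{x:\lambda_x\not\equiv0\}$. For small complex $\tau$ we have

$$\sum_{x\in I}\lambda_x=1,\qquad\langle r(x),r(x)\rangle=e\quad(x\in I),\qquad\sum_{x\in I}\lambda_x\langle r(x),h(x)\rangle=0\quad(h\in G+iG). \tag{21}$$

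At $\tau=0$ at least $m+1$ weights are positive. Otherwise some $h\in G$ would interpolate $r$ on their support, and (21) would give $e(0)=0$.

Let $\omega=\exp(2\pi i/N)$, and let a tilde denote evaluation at $\omega\tau$. Put $h=g-\tilde g$, so that $\tilde r=r+h$. Using (21) at both $\tau$ and $\omega\tau$, we find

$$\tilde e-e=\sum_x\lambda_x\langle h(x),h(x)\rangle,\qquad e-\tilde e=\sum_x\tilde\lambda_x\langle h(x),h(x)\rangle. \tag{22}$$

Write $g=\sum_jg_j\tau^j$ with $g_j\in G$. Suppose that $g_j\ne0$ for some $j$ not divisible by $N$, and take the least such $j$. Add the equations (22) and compare coefficients of $\tau^{2j}$:

$$2(1-\omega^j)^2\sum_x\lambda_x(0)|g_j(x)|^2=0.$$

Thus $g_j$ has at least $m+1$ zeros, contrary to the Haar condition. So $g$ is a power series in $t$.

Apply this at each $f+t_0\varphi$, in the directions $\varphi$ and $-\varphi$. By compactness, $[0,1]$ splits into finitely many closed intervals, on each of which $B(f+t\varphi)$ agrees with a function analytic on a larger open interval. Each coordinate is semialgebraic, so it satisfies a nontrivial polynomial equation. The equation persists for the analytic extension. □

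**Corollary 16.** *Fix $k\ge2$. A curve $\gamma:[0,1]\to\mathbb R^k$ has the form (3), for some finite $X$ and some Haar subspace of $C(X,\mathbb R^k)$, if and only if it is piecewise Nash.*

**Proof.** Necessity is Theorem 15. Sufficiency follows from Remark 5 and Theorem 13 with $d=1$ and $X_0=\{x_0\}$. □

For instance, take any two convergent algebraic power series with real coefficients and the same constant term. After an affine change of parameter, Corollary 16 shows that they are the left and right expansions at $t=0$ of a coordinate of some $B(f+t\varphi)(x_0)$, with $k=2$. On the other hand, $t^{3/2}$ is never such a coordinate on $[0,1]$, although it is Lipschitz and continuously differentiable.

We close by showing that this restriction comes from the Haar condition. Uniqueness of the best approximations along the line does not imply it.

**Example 17.** Let $X=\{x_1,x_2,x_3\}$ and $k=3$. Let $G$ consist of the functions $g_{y,w}$ with values

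$$(0,0,-w),\qquad(0,-y,w),\qquad(w,y,0).$$

This space is not Haar, since $m=0$ and $g_{1,0}(x_1)=0$. Let $f\equiv(1,0,0)$, and let $\varphi$ have values $(0,1,0)$, $(0,0,1)$, $(0,1,1)$. The errors $f+t\varphi-g_{y,w}$ at the three points are

$$(1,t,w),\qquad(1,y,t-w),\qquad(1-w,t-y,t).$$

For $0<t\le1$ take

$$y=\frac{t^{3/2}}{1+\sqrt t},\qquad w=\frac{t^2}{2(1+\sqrt t)^2}.$$

Then $y^2=2tw$ and $(t-y)^2=2w$, so the three errors have equal length. Equation (4) holds with weights proportional to the positive numbers

$$\lambda_1=\frac{t-w+\sqrt t\,(1-w)}{w},\qquad\lambda_2=1,\qquad\lambda_3=\sqrt t.$$

An element of $G$ is determined by its value at $x_2$, so (5) shows that $g_{y,w}$ is the unique best approximation. At $t=0$ the error at $x_2$ shows that $0$ is the unique best approximation. Nevertheless, $y$ has no second derivative from the right at $t=0$.
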